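# The Price of a Small RMS: Classification Error Versus the Rate of Error Estimation in the Gaussian Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast the RMS of error estimation can decrease when the classifier and its error estimator are designed together, for two equally likely Gaussian classes with a common covariance matrix. The class sizes are comparable, and the dimension $p$ grows at most proportionally to the total sample size $n$. For known covariance, there are explicit thresholds $e_0<e_1<\cdots\uparrow 1/2$, depending only on an effective Mahalanobis distance $\Delta$, with the following property: if the permitted limiting classification error lies in $[e_k,e_{k+1})$, then the best worst-case RMS has exact order $n^{-(k+1)/2}$. The lower bound holds for all classification rules and error estimators. It is attained by a classifier made of $2k+1$ parallel hyperplanes. As $\Delta\to\infty$, the thresholds pass abruptly from $0$ to $1/2$ at $k\sim\Delta^2/8$, and we find their exact exponent below this point. For unknown covariance and $p/n\to y<1$, the same law holds for affine equivariant rules, and for all rules if $y=0$, with $e_k(\Delta)$ replaced by $e_{2k}(\Delta\sqrt{1-y})$.

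**Index Terms.** Error estimation, RMS, Lower bounds, Linear discriminant analysis, Double asymptotics, Bhattacharyya distance

## I. INTRODUCTION

The error of linear discriminant analysis (LDA) between two Gaussian populations is among the oldest subjects in pattern recognition. Raudys and Deev found its limit when dimension and sample size grow together; see the review [1]. In practice this error must be estimated, often from the training data. The credibility of a reported error therefore depends on a pair, the classification rule and the error estimator. It is usually measured by the root-mean-square (RMS) distance between the estimated and actual errors [2].

Zollanvari, Braga-Neto, and Dougherty [3] obtained double asymptotic approximations to the RMS of resubstitution and leave-one-out for LDA with known covariance. They used the worst case over the Gaussian model to tabulate the sample size needed for an RMS of $r$, which grows like $r^{-2}$. Later work treated other estimators [4], [5], and lower bounds are available for cross-validation [6], [7]. In these studies the classification rule is not a design variable for improving the estimate. The closest work in spirit concerns policy learning, where Bastani, Bastani, and McLaughlin [8] and Chernozhukov et al. [9] trade the value of a policy against its statistical significance or estimation risk. Here the quantity traded is the order of convergence itself.

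We ask how far the RMS in [3] can be lowered if both members of the pair may be changed. The error of a constant classifier is known exactly, so the question makes sense only under a constraint on the classification error. We solve it, up to constant factors, for every such constraint. The answer is a staircase. A small concession in classification error leaves the rate at $n^{-1/2}$. At a definite error level, below twice the optimal error, the rate jumps to $n^{-1}$. At the next level it jumps to $n^{-3/2}$, and so on. For well-separated classes, the number of steps available before the classifier becomes useless is asymptotic to $\Delta^2/8$, the Bhattacharyya distance between two unit-variance Gaussians whose means are $\Delta$ apart. To our knowledge, neither the faster rates nor the matching lower bounds have appeared before. We also treat unknown covariance, the extension called for in [3], under the restrictions stated in Section VI. There each gain in rate costs two steps.

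Sections II and III give the model and the performance criteria. Section IV studies the one-dimensional problem that defines the steps. Section V gives matching upper and lower bounds for known covariance, and Section VI does so for unknown covariance. Section VII draws the consequences for RMS and sample size, and Section VIII concludes. The Appendices contain the proofs.

## II. CLASSIFICATION AND ERROR ESTIMATION IN THE GAUSSIAN MODEL

The training data consist of independent points in $R^p$, of which $n_i$ come from $\Pi_i=N(\mu_i,\Sigma)$, $i=0,1$. The two populations are equally likely. Write
$$n=n_0+n_1,\qquad s^2=\frac1{n_0}+\frac1{n_1},\qquad \theta=\mu_1-\mu_0,\qquad \delta^2=\theta^T\Sigma^{-1}\theta .$$
Let $\bar{\mathbf x}_0,\bar{\mathbf x}_1$ be the class sample means, let $\bar{\mathbf x}$ be the mean of all $n$ points, and put $\mathbf a=\bar{\mathbf x}_1-\bar{\mathbf x}_0$. When $\Sigma$ is known we change coordinates so that $\Sigma=\mathbf I$.

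A *classifier* is a measurable function $\psi:R^p\to[0,1]$, the probability of assigning a point to $\Pi_1$. Its actual error is
$$\epsilon=\frac12\int\psi\,d\Pi_0+\frac12\int(1-\psi)\,d\Pi_1. \tag{1}$$
A *procedure* is any measurable rule, possibly randomized, that produces a classifier $\psi$ and an error estimate $\hat\epsilon$ from the training data. LDA with leave-one-out is one example.

Limits are taken along any sequence satisfying the Raudys–Kolmogorov conditions
$$n\to\infty,\qquad n_i/n\to\gamma_i\in(0,1),\qquad p/n_i\to\lambda_i\in[0,\infty). \tag{2}$$
Bounded $p$ is allowed. For fixed $\delta>0$, the *effective distance* is
$$\Delta=\frac{\delta^2}{\sqrt{\delta^2+\lambda_0+\lambda_1}} . \tag{3}$$
Let $\phi$ and $\Phi$ be the standard normal density and distribution function. When $\lambda_0=\lambda_1$, the error of LDA with known covariance tends to $\Phi(-\Delta/2)$ [3, Theorem 1].

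## III. CRITERIA FOR PERFORMANCE OF A PROCEDURE

We measure classification performance by
$$\mathrm{Err}_n(\delta)=\sup E[\epsilon],$$
where the supremum is over parameters with Mahalanobis distance $\delta$. As in [3], we measure estimation performance by the worst-case RMS,
$$\kappa_n=\sup\sqrt{E[(\hat\epsilon-\epsilon)^2]},$$
where the supremum is over all parameters. Let $\kappa_n(\delta,\eta)\le\kappa_n$ be the same supremum restricted to Mahalanobis distances within $\eta$ of $\delta$. If $\Sigma$ is unknown, all suprema also range over positive definite $\Sigma$.

Our upper bounds concern $\kappa_n$, and the procedures that attain them do not know $\delta$. Our lower bounds concern $\kappa_n(\delta,\eta)$ for every $\eta>0$. They therefore apply even if the distance is known to lie in a short interval.

## IV. FLAT CLASSIFIERS ON THE LINE

### A. Previous Work

For a fixed classifier, (1) is a smooth function of the class means. The data locate the relevant projections of these means to within order $n^{-1/2}$. To estimate $\epsilon$ more accurately than this, one can try to make its low-order derivatives vanish.

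Vanishing derivatives are used to remove nuisance effects in higher-order Neyman orthogonality [10]. Optimizing a test under constraints on the derivatives of its power function goes back to Neyman and Pearson, and the associated multiplier rule is the generalized Neyman–Pearson lemma [11]. We apply these ideas to the classifier, at both class means.

### B. The Steps

For bounded measurable $h:R\to R$, define
$$f_h(t)=\int h(x)\phi(x-t)\,dx .$$
Let $H_j$ be the monic Hermite polynomials orthogonal with respect to $\phi$, so that $\int H_j^2\phi=j!$. If $0\le h\le1$, then
$$f_h^{(j)}(t)=\int h(x)H_j(x-t)\phi(x-t)\,dx,\qquad |f_h^{(j)}|\le\sqrt{j!}. \tag{4}$$

Call $h:R\to[0,1]$ *$(k,\Delta)$-flat* if $f_h^{(j)}(0)=f_h^{(j)}(\Delta)=0$ for $1\le j\le k$. Define
$$R_\Delta(h)=\frac{f_h(0)+1-f_h(\Delta)}2,\qquad e_k(\Delta)=\inf\{R_\Delta(h): h\text{ is }(k,\Delta)\text{-flat}\}. \tag{5}$$

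**Theorem 1:** Let $\Delta>0$ and $k\ge0$.

(a) The infimum in (5) is attained by a function $h_{k,\Delta}$, unique almost everywhere. It takes only the values $0$ and $1$ and has exactly $2k+1$ jumps.

(b) Each $e_k$ is continuous on $(0,\infty)$, and
$$\Phi(-\Delta/2)=e_0(\Delta)<e_1(\Delta)<e_2(\Delta)<\cdots<1/2.$$

(c) With $P,Q$ ranging over real polynomials of degree at most $k$ that satisfy $\int P\phi=\int Q\phi=1$,
$$e_k(\Delta)=\frac12\max_{P,Q}\int\min\{P(x)\phi(x),\,Q(x-\Delta)\phi(x-\Delta)\}\,dx. \tag{6}$$

*Proof:* See Appendix A. ∎

For $\Delta=0$ we set $h_{k,0}=0$ and $e_k(0)=1/2$.

### C. The Number of Useful Steps

The next theorem locates the order of flatness at which classification becomes impossible.

**Theorem 2:** Let $\Delta>0$ and $B=\Delta^2/8$.

(a) If $K=k+1\ge B$, then
$$\frac12-e_k(\Delta)\le\left(\frac BK\right)^{K/2}\exp\left(\frac{K-B}2\right). \tag{7}$$

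(b) If $K=k+2<B$, and $\sigma>0$ is defined by $\cosh\sigma=\sqrt{B/K}$, then
$$e_k(\Delta)\le\frac32\exp\left\{-\frac K2(\sinh2\sigma-2\sigma)\right\}. \tag{8}$$

(c) Let $\Delta\to\infty$ and $k/B\to c$. If $c>1$, then $e_k(\Delta)\to1/2$. If $0\le c<1$, then
$$-\frac{\log e_k(\Delta)}B\longrightarrow\sqrt{1-c}-c\,\operatorname{artanh}\sqrt{1-c}>0, \tag{9}$$
where the limit is read as $1$ when $c=0$.

*Proof:* See Appendix B. ∎

By (7), $e_k(\Delta)\to1/2$ as $k\to\infty$ for every fixed $\Delta$.

## V. DOUBLE ASYMPTOTIC ANALYSIS WITH KNOWN COVARIANCE

### A. Upper Bound

Put
$$\mathbf u=\frac{\mathbf a}{|\mathbf a|},\qquad \tilde\Delta=\left(|\mathbf a|-\frac{ps^2}{|\mathbf a|}\right)_+ .$$
Let $\hat\Delta$ be $\tilde\Delta$ rounded down to a multiple of $s$; the rounding only makes measurability evident. Consider the procedure
$$\psi(\mathbf x)=h_{k,\hat\Delta}\left(\mathbf u^T(\mathbf x-\bar{\mathbf x})+\frac{n_1}n\hat\Delta\right),\qquad \hat\epsilon=e_k(\hat\Delta). \tag{10}$$
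When $\hat\Delta>0$, its decision boundary consists of $2k+1$ hyperplanes parallel to the LDA boundary.

**Theorem 3:** Let $\Sigma$ be known. There is an absolute constant $C$ such that, for all $k\ge0$ and all $n_0,n_1,p\ge1$, procedure (10) satisfies
$$\kappa_n\le(Cs)^{k+1}. \tag{11}$$
Under (2), it also satisfies $\mathrm{Err}_n(\delta)\to e_k(\Delta)$ for every fixed $k$ and $\delta>0$.

*Proof:* See Appendix C. ∎

### B. Lower Bound

A general procedure need not project onto $\mathbf u$. It may use all $p$ coordinates nonlinearly and depend on the data in any way. The next theorem shows that this freedom does not lower any step.

**Theorem 4:** Let $\Sigma$ be known, assume (2), and fix $\delta>0$. Every procedure satisfies $\liminf\mathrm{Err}_n(\delta)\ge e_0(\Delta)$. Moreover, for every $k\ge1$ and $\eta>0$,
$$\limsup\mathrm{Err}_n(\delta)<e_k(\Delta)\quad\Longrightarrow\quad\liminf n^{k/2}\kappa_n(\delta,\eta)>0. \tag{12}$$

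*Proof:* See Appendix D. ∎

## VI. DOUBLE ASYMPTOTIC ANALYSIS WITH UNKNOWN COVARIANCE

Assume (2) with $y=\lim p/n<1$, and put
$$\Delta^\circ=\Delta\sqrt{1-y}.$$
The factor $\sqrt{1-y}$ is the one in Deev's formula for LDA with estimated covariance [1].

Call a procedure *affine equivariant* if $\psi(\mathbf x)$ is unchanged when the same invertible affine map is applied to $\mathbf x$ and to all training points. No condition is placed on $\hat\epsilon$. LDA based on the pooled sample covariance matrix $\mathbf S$ is an example.

Put $\rho=1-p/n$, $D^2=\mathbf a^T\mathbf S^{-1}\mathbf a$ and $\mathbf b=\rho\,\mathbf S^{-1}\mathbf a/D$. Now let $\hat\Delta$ be $(\rho D-ps^2/D)_+$ rounded down to a multiple of $s$, and define
$$\psi(\mathbf x)=h_{2k,\hat\Delta}\left(\mathbf b^T(\mathbf x-\bar{\mathbf x})+\frac{n_1}n\hat\Delta\right),\qquad\hat\epsilon=e_{2k}(\hat\Delta). \tag{13}$$
This procedure is affine equivariant.

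**Theorem 5:** Let $\Sigma$ be unknown, assume (2) with $y<1$, and fix $\delta>0$.

(a) For each $k\ge0$, procedure (13) satisfies $\kappa_n=O(n^{-(k+1)/2})$ and $\mathrm{Err}_n(\delta)\to e_{2k}(\Delta^\circ)$.

(b) Let $k\ge1$ and $\eta>0$. For every affine equivariant procedure, and for every procedure if $y=0$,
$$\limsup\mathrm{Err}_n(\delta)<e_{2k}(\Delta^\circ)\quad\Longrightarrow\quad\liminf n^{k/2}\kappa_n(\delta,\eta)>0.$$

*Proof:* See Appendix E. ∎

The index doubles because of the heat equation: one derivative with respect to the variance is proportional to two with respect to the mean.

## VII. OPTIMAL RMS RATES

### A. Derivation and Sample Size

Theorems 1–4 give the following result directly.

**Corollary:** Let $\Sigma$ be known, assume (2), and fix $\delta>0$ and $\bar\epsilon\in[e_0(\Delta),1/2)$. Let $k$ be the unique integer with
$$e_k(\Delta)\le\bar\epsilon<e_{k+1}(\Delta).$$
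Among procedures with $\limsup\mathrm{Err}_n(\delta)\le\bar\epsilon$, the smallest possible order of $\kappa_n$ is $n^{-(k+1)/2}$. For fixed $\bar\epsilon\in(0,1/2)$, the exponent satisfies
$$\frac{k+1}2\sim\frac{\Delta^2}{16}\qquad\text{as }\Delta\to\infty .$$

To leading order, the exponent is the same whether one permits an error of $1\%$ or of $49\%$. Theorems 2 and 4 also show that a procedure whose worst-case RMS decreases faster than every power of $n$ has $\liminf\mathrm{Err}_n(\delta)\ge1/2$. Under the hypotheses of Theorem 5, the optimal exponent is asymptotic to $(\Delta^\circ)^2/32$.

For known covariance and $n_0=n_1$, (11) guarantees an RMS of at most $r$, in every dimension, once
$$n\ge4C^2r^{-2/(k+1)} .$$
The quadratic growth in $1/r$ found in [3] corresponds to $k=0$. By Theorem 4, that exponent cannot be improved under (2) by any procedure whose limiting error is below $e_1(\Delta)$.

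### B. Example: Three Hyperplanes

Let $k=1$ and $d=\Delta/2$. Uniqueness in Theorem 1 gives $h_{1,\Delta}(x)=1-h_{1,\Delta}(\Delta-x)$, so the jumps are at $d$ and $d\pm b$ for some $b>0$. Flatness reads $\phi(d)=\phi(d-b)+\phi(d+b)$, that is,
$$\exp(b^2/2)=2\cosh(bd).$$
This equation has a unique positive root, and the root exceeds $2d$. The minimizer is the indicator of $(-\infty,d-b)\cup(d,d+b)$. Hence
$$e_1(\Delta)=\Phi(-d)+\Phi(d-b)-\Phi(-d-b)<2e_0(\Delta).$$
Less than doubling the classification error thus improves the RMS from order $n^{-1/2}$ to order $n^{-1}$. The outer hyperplanes misclassify the far tail of each class. A small shift of a class mean then raises the error in one tail and lowers it in the other, and the first-order effects cancel.

**TABLE I.** Least limiting error compatible with a given worst-case RMS (known covariance)

| $\Delta$ | RMS $=O(n^{-1/2})$ | RMS $=O(n^{-1})$ |
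|---|---|---|
| 2 | 0.159 | 0.312 |
| 3 | 0.0668 | 0.134 |
| 4 | 0.0228 | 0.0455 |
| 6 | 0.00135 | 0.00270 |

By Theorem 4, the last column is unchanged if one asks only for an RMS of $o(n^{-1/2})$.

## VIII. CONCLUSION

In the Gaussian model, the root-$n$ rate of error estimation can be improved by any power of $n$, and each power has an exact price in classification error. The classifiers constructed here are extremal examples. We have not optimized constants, and we do not claim that they are preferable to LDA in small samples. Unequal prior probabilities, the shape of the transition near $k=\Delta^2/8$, and non-equivariant rules with unknown covariance and $y>0$ remain to be studied.

## APPENDIX A: PROOF OF THEOREM 1

We use a standard consequence of Rolle's theorem. If the $b_l$ are distinct reals and the $P_l$ are nonzero polynomials, then $\sum_lP_l(x)\exp(b_lx)$ has at most $\sum_l(\deg P_l+1)-1$ real zeros, counted with multiplicity.

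In particular, the $2k+2$ functions $(H_j\phi)(x)$ and $(H_j\phi)(x-\Delta)$, $0\le j\le k$, are linearly independent. Therefore
$$g\longmapsto\big(f_g^{(j)}(0),f_g^{(j)}(\Delta)\big)_{0\le j\le k} \tag{14}$$
maps $L^\infty$ onto $R^{2k+2}$. Let $L_\Delta g\in R^{2k}$ consist of the coordinates with $j\ge1$. The map $L_\Delta$ annihilates constants.

*Duality and uniqueness.* The set $\mathcal H=\{h:0\le h\le1\}$ is convex and weak-\* compact, so the infimum in (5) is attained. Since $L_\Delta$ is onto and $L_\Delta(1/2)=0$, the origin is interior to $L_\Delta\mathcal H$. The convex function $v\mapsto\min\{2R_\Delta(h):h\in\mathcal H,\ L_\Delta h=v\}$ thus has a subgradient at $0$. Hence there is a vector $\mathbf m$ with
$$2e_k(\Delta)=\min_{h\in\mathcal H}\{2R_\Delta(h)+\mathbf m^TL_\Delta h\},$$
and every minimizer of (5) attains this minimum.

For any $\mathbf m$, the expression in braces equals $\int[hA_0+(1-h)A_1]$, where
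$$A_0(x)=P(x)\phi(x),\qquad A_1(x)=Q(x-\Delta)\phi(x-\Delta). \tag{15}$$
Here $(P,Q)$ ranges over exactly the pairs in (c) as $\mathbf m$ varies. The minimum over $\mathcal H$ is $\int\min(A_0,A_1)$. It is at most $2e_k(\Delta)$ for every $\mathbf m$, with equality for the vector above. This proves (c).

The function $A_0-A_1$ has at most $2k+1$ zeros. So the minimizer is $h=I_{\{A_0<A_1\}}$ almost everywhere, and it has $m\le2k+1$ jumps.

*Number of jumps and strict increase.* By (14) there is a bounded $g$ with $L_\Delta g=0$ and $f_g(\Delta)>f_g(0)$. Adding a small multiple of $g$ to $1/2$ shows that $e_k<1/2$, so $m\ge1$.

If the jumps are at $x_1,\dots,x_m$, then $f_h'(t)=\sum_l\pm\phi(t-x_l)$ has at most $m-1\le 2k$ zeros, counted with multiplicity. Flatness supplies $2k$ of them. Hence $m=2k+1$ and $f_h^{(k+1)}(0)\ne0$. The unique minimizer is therefore not $(k+1,\Delta)$-flat, and $e_{k+1}>e_k$. The value of $e_0$ follows from (6).

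*Continuity.* The map $L_\Delta$ is onto and norm continuous in $\Delta$, so it has right inverses of locally bounded norm. Suppose $h$ is $(k,\Delta)$-flat and $\Delta'$ is near $\Delta$. By (4), there is a $g$ with $L_{\Delta'}(h+g)=0$ and $\|g\|_\infty=\eta=O(|\Delta-\Delta'|)$. Then $(h+g+\eta)/(1+2\eta)$ is $(k,\Delta')$-flat, so
$$e_k(\Delta')\le e_k(\Delta)+O(|\Delta-\Delta'|).$$
Exchanging $\Delta$ and $\Delta'$ completes the proof. ∎

## APPENDIX B: PROOF OF THEOREM 2

Write $d=\Delta/2$, so that $B=d^2/2$.

*Part (a).* Let $h$ be $(k,\Delta)$-flat. The function $f_h$ is entire, and
$$|f_h(z)-f_h(0)|\le\int|\phi(x-z)|\,dx=\exp\{(\operatorname{Im}z)^2/2\}.$$
Thus $U(z)=(f_h(z)-f_h(0))\exp(z^2/4)$ satisfies $|U(z)|\le\exp(|z|^2/4)$, and it has a zero of order at least $K$ at the origin. Apply the maximum principle to $U(z)/z^K$ on the disk of radius $\sqrt{2K}\ge d$. This gives
$$|f_h(d)-f_h(0)|\exp(B/2)\le(B/K)^{K/2}\exp(K/2).$$
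By reflection the same bound holds for $|f_h(d)-f_h(\Delta)|$. Since $1/2-R_\Delta(h)=(f_h(\Delta)-f_h(0))/2$, we obtain (7).

*Part (b).* Let $\Lambda=\exp\{-K(\sinh2\sigma-2\sigma)/2\}$. We first show that every polynomial $P$ of degree at most $k$ satisfies
$$\int_{|x|>d}|P|\phi\le\Lambda\int_{|x|\le d}|P|\phi. \tag{16}$$
This is a restricted-range inequality of the type studied by Mhaskar and Saff [12]. We include a proof to obtain the constant.

Put $\ell=\sqrt{2K}<d$ and $x(w)=\ell(w+w^{-1})/2$. The function
$$U(w)=\frac\ell2(1-w^2)\,w^kP(x(w))\exp\{-K(1+w^2)/2\}$$
is entire. At $w=\exp(i\alpha)$ we have $x=\ell\cos\alpha$ and $|U|=|P(x)|\exp(-x^2/2)\,|dx/d\alpha|$. The Fejér–Riesz inequality [13, Theorem 3.13] states that the integral of $|U|$ over a diameter of the unit disk is at most half its integral over the circle. Hence
$$\int_{-1}^1|U(w)|\,dw\le\int_{-\ell}^{\ell}|P(x)|\exp(-x^2/2)\,dx.$$
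The region $|x|>d$ is parametrized by $w=\pm\exp(-r)$ with $r>\sigma$. There,
$$|P(x)|\exp(-x^2/2)\left|\frac{dx}{dw}\right|=|U(w)|\exp\left\{Kr-\frac K2\sinh2r\right\}\le\Lambda|U(w)|.$$
This proves (16).

If $\Lambda>1/3$, then (8) is trivial, so assume $\Lambda\le1/3$. Take $A_0,A_1$ as in (15), let $A_i^-$ denote the negative part, and put
$$T_i=\int_{|x-i\Delta|>d}|A_i|,\qquad N_i=\int_{|x-i\Delta|\le d}A_i^-,\qquad i=0,1 .$$
Since $\int A_i=1$, (16) gives $T_i\le\Lambda(1+T_i+2N_i)$. Therefore $T_i\le\frac32\Lambda+N_i$.

Use $\min(A_0,A_1)\le|A_1|-A_0^-$ for $x<d$, and $\min(A_0,A_1)\le|A_0|-A_1^-$ for $x>d$. This yields
$$\int\min(A_0,A_1)\le T_0+T_1-N_0-N_1\le3\Lambda.$$
Now (8) follows from (6).

*Part (c).* For $c>1$, use (7) and $c-1-c\log c<0$.

For $0<c<1$, let $\cosh\sigma_c=c^{-1/2}$. The limit in (9) equals $c(\sinh2\sigma_c-2\sigma_c)/2$, so (8) gives the required upper bound on $e_k$.

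For the lower bound, take $m=\lfloor k/2\rfloor$ and $P=Q=H_m^2/m!$ in (6). The Plancherel–Rotach formula [14, Theorem 8.22.9] implies that, at $|x|=\sqrt{4m+2}\cosh\sigma$,
$$\log\frac{H_m(x)^2\phi(x)}{m!}=-\left(m+\frac12\right)(\sinh2\sigma-2\sigma)+O(\log m),$$
uniformly for $\sigma$ in compact subsets of $(0,\infty)$. The integrand in (6) is nonnegative, so we may restrict it to $|x-d|\le1$. On this interval, the values of $\sigma$ for $x$ and for $x-\Delta$ tend uniformly to $\sigma_c$. Since $m\sim cB/2$, (9) follows.

For $c=0$, use $e_0\le e_k\le e_{\lfloor c'B\rfloor}$ for large $\Delta$ and let $c'\downarrow0$. ∎

## APPENDIX C: PROOF OF THEOREM 3

Let $\Sigma=\mathbf I$ and write $\mathbf a=\theta+s\mathbf z$, where $\mathbf z$ is standard normal. Put $\Delta_n=\delta^2/\sqrt{\delta^2+ps^2}$, which tends to $\Delta$ under (2). Let $\|\cdot\|_q$ denote the $L^q$ norm of a random variable, and let $C_1,C_2$ denote absolute constants.

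**Lemma:** There is a random variable $T\ge0$, with $\|T\|_q\le C_1\sqrt q$ for all $q\ge1$, such that
$$|\mathbf u^T\theta-\Delta_n|\le2sT,\qquad|\tilde\Delta-\Delta_n|\le2sT. \tag{17}$$

*Proof:* Rotate so that $\theta=(st,0,\dots,0)^T$ with $t=\delta/s$, and write $\mathbf z=(z_1,\mathbf z_\perp)$. Consider the planar vectors
$$A=(t+z_1,|\mathbf z_\perp|),\qquad A^*=(t,\sqrt p),$$
and put $T=|A-A^*|$. Then $T$ is a 1-Lipschitz function of $\mathbf z$, and
$$E[T^2]\le1+E[(|\mathbf z_\perp|^2-p)^2]/p\le3.$$
Gaussian concentration gives the moment bound.

The numbers $\mathbf u^T\theta/s$ and $\Delta_n/s$ are $t$ times the first coordinates of $A/|A|$ and $A^*/|A^*|$, respectively. These unit vectors differ by at most $2T/|A^*|$, and $t\le|A^*|$. This gives the first inequality.

The numbers $\tilde\Delta/s$ and $\Delta_n/s$ are the values of the 2-Lipschitz function $r\mapsto(r-p/r)_+$ at $|A|$ and $|A^*|$. This gives the second. ∎

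Put $\beta_0=-n_1/n$, $\beta_1=n_0/n$ and $\nu=E[\bar{\mathbf x}]$, so that $\mu_i=\nu+\beta_i\theta$. Given the data, for $\mathbf x$ drawn from $\Pi_i$ the argument of $h_{k,\hat\Delta}$ in (10) has law $N(i\hat\Delta+\xi_i,1)$, where
$$\xi_i=\mathbf u^T(\nu-\bar{\mathbf x})+\beta_i(\mathbf u^T\theta-\hat\Delta). \tag{18}$$
Since $\bar{\mathbf x}$ is independent of $\mathbf a$, the first term has law $N(0,1/n)$. By (17), the second is at most $s(4T+1)$ in absolute value. Hence $\|\xi_i\|_q\le C_2s\sqrt q$.

Flatness, Taylor's theorem and (4) give
$$|\epsilon-\hat\epsilon|\le\frac{|\xi_0|^{k+1}+|\xi_1|^{k+1}}{2\sqrt{(k+1)!}} .$$
Taking $q=2(k+1)$ and using $(k+1)!\ge((k+1)/3)^{k+1}$ proves (11).

Finally, (17) shows that $\hat\Delta\to\Delta$ in probability, uniformly over parameters with distance $\delta$. Continuity of $e_k$ and (11) give $\mathrm{Err}_n(\delta)\to e_k(\Delta)$. ∎

## APPENDIX D: PROOF OF THEOREM 4

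Let $\mathbf v$ be uniform on the unit sphere of $R^p$. Given $\mathbf v$, draw the training data with $\mu_i=\tau_i\mathbf v$ and $\Sigma=\mathbf I$. Denote the joint law by $P_\tau$. Write $P_*$ and $E_*$ for the choice $\tau_i^*=\beta_i\delta$, under which $\theta=\delta\mathbf v$ and $\nu=0$.

Let $F(\mu)$ be the integral of the designed classifier $\psi$ against $N(\mu,\mathbf I)$. Define
$$G_n(t)=E_*[F(t\mathbf v)],\qquad M_n(t)=E_*[F(t\mathbf u)].$$
Integrating first over the coordinates orthogonal to $\mathbf v$, or to $\mathbf u$, shows that $G_n=f_{g_n}$ and $M_n=f_{h_n}$ for deterministic functions $g_n,h_n:R\to[0,1]$. Moreover,
$$\mathrm{Err}_n(\delta)\ge E_*[\epsilon]=\tfrac12\{G_n(\tau_0^*)+1-G_n(\tau_1^*)\}. \tag{19}$$

*Step 1: a small RMS forces flatness.* We use a change of measure, as in the Chapman–Robbins bound [15]. Suppose $|\tau_i-\tau_i^*|\le k/\sqrt n$ for $i=0,1$. The second moment of $dP_*/dP_\tau$ under $P_\tau$ is
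$$\exp\Big\{\sum_in_i(\tau_i-\tau_i^*)^2\Big\}\le\exp(k^2).$$
Under $P_\tau$ the actual error is $\frac12\{F(\tau_0\mathbf v)+1-F(\tau_1\mathbf v)\}$. For large $n$ the Mahalanobis distance is within $\eta$ of $\delta$. The Cauchy–Schwarz inequality therefore gives
$$\left|E_*[\hat\epsilon]-\tfrac12\{G_n(\tau_0)+1-G_n(\tau_1)\}\right|\le\exp(k^2/2)\,\kappa_n(\delta,\eta). \tag{20}$$

The term $E_*[\hat\epsilon]$ does not depend on $\tau$. Take the $j$th forward difference in $\tau_i$ with step $n^{-1/2}$. By (20) and the derivative bounds (4),
$$|G_n^{(j)}(\tau_i^*)|=O\big(n^{j/2}\kappa_n(\delta,\eta)+n^{-1/2}\big),\qquad1\le j\le k. \tag{21}$$

*Step 2: only the direction $\mathbf u$ is usable.* We claim that, for every fixed $t$,
$$G_n(t)-M_n(t\Delta/\delta)\to0. \tag{22}$$
Write $\mathbf v=c_n\mathbf u+\mathbf w$ with $\mathbf w\perp\mathbf u$. By (17), $c_n\to\Delta/\delta$ in probability. If $p=1$, then $\mathbf w=0$ and (22) follows. Suppose $p\ge2$.

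Under $P_*$, the conditional density of $\mathbf v$ given the data is proportional to $\exp(\delta\,\mathbf a^T\mathbf v/s^2)$. Condition on the data, on any randomization, and on $c_n$. Then $\psi$ is fixed, and $\mathbf w$ is uniform on a sphere in $\mathbf u^\perp$. The conditional mean of $F(t\mathbf v)$ is the integral of $\psi$ against the corresponding mixture of the laws $N(tc_n\mathbf u+t\mathbf w,\mathbf I)$.

By the usual second-moment calculation [16], the chi-square divergence of this mixture from $N(tc_n\mathbf u,\mathbf I)$ is
$$E[\exp(t^2\mathbf w^T\mathbf w')]-1\le\exp\left\{\frac{t^4|\mathbf w|^4}{2(p-1)}\right\}-1,$$
where $\mathbf w'$ is a conditionally independent copy of $\mathbf w$. The inequality holds because a coordinate of a uniform unit vector in $R^{p-1}$ has moment generating function at most $\exp\{x^2/(2(p-1))\}$.

Now $|\mathbf w|\le1$, and $\delta\mathbf w$ is the projection of $-s\mathbf z$ onto $\mathbf u^\perp$. Hence
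$$E_*\left[\frac{|\mathbf w|^4}{p-1}\right]\le\frac{ps^2}{(p-1)\delta^2}\le\frac{2s^2}{\delta^2}\to0.$$
The divergence, and with it the total variation distance, tends to zero in probability. Since $0\le\psi\le1$, we get $G_n(t)-E_*[F(tc_n\mathbf u)]\to0$. Finally $F$ is 1-Lipschitz, so (22) follows.

*Step 3: passage to the limit.* Suppose that $n^{k/2}\kappa_n(\delta,\eta)\to0$ along a subsequence. Pass to a further subsequence on which $g_n\to g$ and $h_n\to h$ weak-\*. By (4), all derivatives of $G_n$ and $M_n$ converge locally uniformly.

By (21), the derivatives of $f_g$ of orders $1,\dots,k$ vanish at $-\gamma_1\delta$ and $\gamma_0\delta$. By (22), $f_g(t)=f_h(t\Delta/\delta)$. So the same derivatives of $f_h$ vanish at $-\gamma_1\Delta$ and $\gamma_0\Delta$, two points at distance $\Delta$. A translate of $h$ is therefore $(k,\Delta)$-flat, and the right side of (19) tends to
$$\tfrac12\{f_h(-\gamma_1\Delta)+1-f_h(\gamma_0\Delta)\}\ge e_k(\Delta).$$
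This proves (12). For $k=0$, Step 1 is not needed and the argument applies to every subsequence, which proves the first assertion. ∎

## APPENDIX E: PROOF OF THEOREM 5

For $0\le h\le1$ and $\omega>0$, let $f_h(t,\omega)$ be the integral of $h$ against $N(t,\omega)$. It satisfies the heat equation
$$\partial_\omega f_h=\tfrac12\partial_t^2f_h. \tag{23}$$
Each of its partial derivatives is bounded on $\omega\ge1/2$, uniformly in $h$ and $t$.

When $\Sigma=\mathbf I$, the matrix $(n-2)\mathbf S$ is standard Wishart with $n-2$ degrees of freedom and is independent of the sample means. The distributional facts about it that are stated below are standard [17, Section 3.2].

### Part (a)

By equivariance we may take $\Sigma=\mathbf I$. Write $X=O_*(s)$ if $\|X\|_q=O(s)$ for every fixed $q$, uniformly in the means.

Decompose $\mathbf S^{-1}\mathbf u=(\mathbf u+\zeta)/V$ with $\zeta\perp\mathbf u$. Given $\mathbf a$, we have $(n-2)V\sim\chi^2_{n-p-1}$. Also given $\mathbf a$, the vector $\zeta$ is distributed as a standard normal vector in $\mathbf u^\perp$ divided by an independent $\chi_{n-p}$ variable.

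Put $J=\sqrt{\rho/V}$. Since $y<1$, chi-square moment bounds give
$$J^{\pm2}=1+O_*(s),\qquad\rho(1+|\zeta|^2)=1+O_*(s),\qquad\zeta^T\theta=-s\,\zeta^T\mathbf z=O_*(s).$$
Direct substitution gives
$$\mathbf b=J\sqrt\rho\,(\mathbf u+\zeta),\qquad\left(\rho D-\frac{ps^2}D\right)_+=J\sqrt\rho\left(|\mathbf a|-J^{-2}\frac{ps^2}{|\mathbf a|}\right)_+ .$$
The last positive part differs from $\tilde\Delta$ by at most
$$|J^{-2}-1|\min\{|\mathbf a|,ps^2/|\mathbf a|\}\le|J^{-2}-1|\,s\sqrt p=O_*(s).$$
Together with (17), these relations yield
$$|\mathbf b|^2=1+O_*(s),\qquad\mathbf b^T\theta-\hat\Delta=O_*(s).$$
They also show that $\hat\Delta\to\Delta^\circ$ in probability, uniformly over parameters with distance $\delta$.

Given the data, for $\mathbf x$ drawn from $\Pi_i$ the argument in (13) has law $N(i\hat\Delta+\xi_i,|\mathbf b|^2)$. Here $\xi_i$ is (18) with $\mathbf b$ in place of $\mathbf u$, so $\xi_i=O_*(s)$.

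For $h=h_{2k,\hat\Delta}$, (23) shows that all partial derivatives of $f_h(t,\omega)$ of orders $1,\dots,k$ vanish at $(0,1)$ and at $(\hat\Delta,1)$. Hence, for a constant $C_k'$ depending only on $k$,
$$|\epsilon-\hat\epsilon|\le C_k'\left(|\xi_0|+|\xi_1|+\big||\mathbf b|^2-1\big|\right)^{k+1}.$$
This follows from Taylor's theorem if $|\mathbf b|^2\ge1/2$, and from $|\epsilon-\hat\epsilon|\le1$ otherwise. Part (a) follows, using the continuity of $e_{2k}$.

### Part (b)

Keep $P_*$, $g_n$ and $M_n$ from Appendix D. Suppose that $n^{k/2}\kappa_n(\delta,\eta)\to0$ along a subsequence. We may assume that $g_n\to g$ weak-\* along it.

*Step 1: flatness.* Enlarge the family $P_\tau$ by taking $\Sigma=\mathbf I+(\omega-1)\mathbf v\mathbf v^T$, where $1\le\omega\le1+k/\sqrt n$. For $|\tau_i-\tau_i^*|\le k/\sqrt n$, the second moment of the likelihood ratio is now
$$\left(\frac{\omega^2}{2\omega-1}\right)^{n/2}\exp\left\{\frac{\sum_in_i(\tau_i-\tau_i^*)^2}{2\omega-1}\right\}\le\exp(3k^2/2).$$
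As in (20), $f_{g_n}(\tau_0,\omega)-f_{g_n}(\tau_1,\omega)$ is constant on this box up to $O(\kappa_n(\delta,\eta))$. Mixed finite differences then show that all its partial derivatives of orders $1,\dots,k$ at $(\tau_0^*,\tau_1^*,1)$ tend to zero.

Put $t_0=-\gamma_1\delta$ and $t_1=\gamma_0\delta$. Apply (23) to the derivatives $\partial_{\tau_i}\partial_\omega^{\,l}$ with $l\le k-1$, to $\partial^2_{\tau_i}\partial_\omega^{\,l}$ with $l\le k-2$, and to $\partial_\omega^k$. We obtain
$$f_g^{(j)}(t_0)=f_g^{(j)}(t_1)=0\quad(1\le j\le2k-1),\qquad f_g^{(2k)}(t_0)=f_g^{(2k)}(t_1). \tag{24}$$

*Step 2: the effective distance.* We claim that
$$f_g(t)=f_h(t\Delta^\circ/\delta)\quad\text{for some }h:R\to[0,1]. \tag{25}$$
If $y=0$, this follows from (22). Suppose that $y>0$ and the procedure is affine equivariant.

Averaging $\psi$ conditionally on $(\mathbf a,\bar{\mathbf x},\mathbf S)$ preserves both equivariance and $M_n$. The averaged classifier depends only on $\mathbf Y^T\mathbf S^{-1}\mathbf Y$, where $\mathbf Y=[\mathbf a,\ \mathbf x-\bar{\mathbf x}]$, because this matrix is a maximal invariant.

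In the definition of $M_n(t)$, the vector $\mathbf x-\bar{\mathbf x}$ has law $N(t\mathbf u,(1+1/n)\mathbf I)$ given $\mathbf a$, and $\mathbf Y$ is independent of $\mathbf S$. Write
$$\mathbf Y=\mathbf O\mathbf T,\qquad\mathbf T=\begin{pmatrix}|\mathbf a|&q\\0&r\end{pmatrix},$$
where $\mathbf O$ has orthonormal columns. The variables $|\mathbf a|,q,r$ are independent, with $q\sim N(t,1+1/n)$ and $r^2\sim(1+1/n)\chi^2_{p-1}$.

The matrix $(n-2)(\mathbf O^T\mathbf S^{-1}\mathbf O)^{-1}$ is standard Wishart with $n-p$ degrees of freedom and is independent of $\mathbf Y$. By Bartlett's decomposition it equals $\mathbf U\mathbf U^T$, where
$$\mathbf U=\begin{pmatrix}X_1&Z\\0&X_2\end{pmatrix}$$
has independent entries with $X_1^2\sim\chi^2_{n-p-1}$, $X_2^2\sim\chi^2_{n-p}$ and $Z\sim N(0,1)$.

The maximal invariant is a function of $\mathbf U^{-1}\mathbf T$. It is therefore a function of
$$\mathbf X=(|\mathbf a|,r,X_1,X_2)\qquad\text{and}\qquad q-rZ/X_2 .$$
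Thus $M_n(t)=E[\Psi_n(\mathbf X,q-rZ/X_2)]$ for some function $\Psi_n$ with values in $[0,1]$. The law of $\mathbf X$ does not depend on $t$. Given $\mathbf X$, the second argument is normal with mean $t$ and variance $1+1/n+r^2/X_2^2$, and this variance tends to $1/(1-y)$ in probability. By continuity of normal laws in total variation,
$$M_n(t)=f_{\tilde h_n}\big(t\sqrt{1-y}\big)+o(1),\qquad\tilde h_n(x)=E\big[\Psi_n\big(\mathbf X,x/\sqrt{1-y}\big)\big].$$
Taking a weak-\* limit point of $\tilde h_n$ and using (22) proves (25).

*Step 3: symmetrization.* Translate $h$ so that $t_0$ and $t_1$ correspond to $0$ and $\Delta^\circ$. By (24) and (25), $h$ is $(2k-1,\Delta^\circ)$-flat and $f_h^{(2k)}(0)=f_h^{(2k)}(\Delta^\circ)$. The right side of (19) tends to $R_{\Delta^\circ}(h)$. The function
$$x\longmapsto\tfrac12\{h(x)+1-h(\Delta^\circ-x)\}$$
is $(2k,\Delta^\circ)$-flat and has the same value of $R_{\Delta^\circ}$. Hence $\limsup\mathrm{Err}_n(\delta)\ge e_{2k}(\Delta^\circ)$, which proves (b). ∎
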